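# Diameter in Sliding Windows over a Known Metric: Ratio 2+ε in Subpolynomial Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the diameter of the $N$ latest points of a stream. Cohen-Addad, Schwiegelshohn and Sohler gave a $(3+\varepsilon)$-approximation for general metrics. They also showed that every ratio below 3 needs $\Omega(N^{1/3})$ stored points if distances can be evaluated only between retained input points.

We show that this barrier can be broken when the stream comes from an arbitrary $n$-point metric that is known in advance. A deterministic algorithm maintains two points of the window that form a $(2+\varepsilon)$-approximation, using $2^{O(\sqrt{\log n})}\varepsilon^{-1}\log(2\alpha)$ words, where $\alpha$ is the aspect ratio. Ratios below 2 are known to need $\Omega(n)$ bits when $N\ge n$.

The dependence on $n$ is optimal up to the constant in the exponent. There are metrics with distances in $\{1,2,3\}$ on which every randomized algorithm with ratio below 3 needs $2^{\Omega(\sqrt{\log n})}$ bits when $N\ge n$. The same construction gives a lower bound of $\Omega(\sqrt N)$ bits for a metric whose points have $O(\log^2N)$ bits. These lower bounds assume nothing about what the algorithm stores.

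**Keywords and phrases** Streaming, Diameter, Sliding Windows, Space Lower Bounds

## 1 Introduction

The diameter is one of the simplest measures of how spread out a data set is. In an insertion-only stream, the first point and the point farthest from it give a 2-approximation in every metric. In the sliding window model only the $N$ latest points count, and this method fails. The reference point eventually expires, and its replacement has never been compared with the points discarded in the meantime.

Cohen-Addad, Schwiegelshohn and Sohler [3] showed that expiration can be handled with ratio $3+\varepsilon$ and $O(\varepsilon^{-1}\log\alpha)$ stored points. They proved that the ratio is optimal in the *distance oracle model*, in which an algorithm can measure distances only between input points that it has kept. Their hard instances hide part of the metric from the algorithm.

Often, however, the metric is public and only the stream is unknown. Examples are the vertices of a fixed network and strings under edit distance. This *known metric model* is the one in which the diameter has been studied for dynamic streams [9]. We determine the worst-case space needed to beat the ratio 3 in this model, up to a constant in the exponent.

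### Our Contribution

Let the stream consist of points of a known metric with $n$ points and aspect ratio $\alpha$. We give a deterministic $(2+\varepsilon)$-approximation that uses

$$O\big(2^{8\sqrt{\log n}}\,\log n\cdot\varepsilon^{-1}\log(2\alpha)\big)$$

words (Theorem 7). The bound does not depend on $N$, and it is $n^{o(1)}$ for fixed $\varepsilon$ and polynomial $\alpha$. To our knowledge, no ratio below 3 was known for general metrics in subpolynomial space. Access to the metric is essential, since the lower bound of [3] excludes such a result in the oracle model. For known metrics of doubling dimension $D$, the factor depending on $n$ can be replaced by $2^{O(\sqrt{D\log(2/\varepsilon)})}$ (Theorem 8).

We also prove an unconditional lower bound for randomized algorithms with any ratio below 3, even if they report only a value (Theorem 11). In terms of $n$ it is $2^{(1/\sqrt2-o(1))\sqrt{\log n}}$ bits for $N\ge n$. In terms of $N$ it is $\Omega(\sqrt N)$ bits, on a metric with $2^{O(\log^2N)}$ points. Compared with the randomized bound of $\Omega(N^{1/3})$ points in [3], this raises the exponent and removes the oracle assumption.

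The table shows the resulting worst-case space for a fixed ratio $c$. It refers to known $n$-point metrics with $\alpha\le n^{O(1)}$ and to windows with $n\le N\le n^{O(1)}$.

| Ratio | Bits | Source |
|---|---|---|
| $c<2$ | $\Omega(n)$ | indexing, see [9] |
| $2<c<3$ | $2^{\Theta(\sqrt{\log n})}$ | Theorems 7 and 11 |
| $c>3$ | $O(\log^2 n)$ | [3] |

Our algorithm takes time polynomial in $n$ per update and per distance threshold. Its interest is asymptotic, and we have not optimized the constant 8.

### Techniques

As in [3], we treat each threshold $\gamma$ separately and keep a recent pair at distance more than $\gamma$ as a certificate. To reach ratio 2, we may forget a point $x$ only if every possible future point at distance more than $2\gamma$ from $x$ is at distance more than $\gamma$ from a stored point younger than $x$.

To ensure this, we track two kinds of sets. A *region* contains the arrivals of a time interval. A set of *threats* contains the potential future points for which a past interval is still needed. Each threat is close to only a small part of the region. So as long as the arrivals stay close to a small sample of the threats, they lie in a much smaller region, and we recurse. When an arrival is far from the whole sample, it eliminates most threats. Both events shrink a set by a factor $2^{\Theta(\sqrt{\log n})}$. We therefore only need the nodes of a tree of depth $O(\sqrt{\log n})$ that have $O(\sqrt{\log n})$ right siblings along their root path.

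Measuring progress by the size of a candidate set is the idea of the halving algorithm in online learning [11]. Our samples are ε-nets in the sense of Haussler and Welzl [8].

Our lower bound starts from the layout in [3], which has a sequence of buckets, a hidden point, and a final point far from the hidden one. Like Giliberti, Hajiaghayi and Monemizadeh [6], we alter one random bucket and compare with an unaltered run. The new difficulty is that in a public metric, the names of later points must encode which earlier points are far from them. One label per earlier bucket would make the names as long as the desired lower bound. We instead place labels on a binary tree over the buckets, so that each point carries only logarithmically many.

### Related Work

**Diameter.** Following the work of Datar et al. [4] on sliding windows, Feigenbaum, Kannan and Zhang [5] and Chan and Sadjad [2] obtained $(1+\varepsilon)$-approximations in low-dimensional Euclidean space. Pellizzoni, Pietracaprina and Pucci [12] treated doubling metrics, with memory exponential in the dimension.

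For general metrics, the closest work is [3], which also contains an $\Omega(\sqrt N)$ bound for deterministic oracle algorithms. Blank et al. [1] extended the ratio $3+\varepsilon$ to arbitrary expiration times and obtained $1+\sqrt3+\varepsilon$ for Euclidean inputs. In insertion-only streams the ratio 2 is optimal [7, 9]. For dynamic streams over a known metric, Khanna et al. [9] proved that ratio $c$ needs $n^{\Omega(1/c)}$ bits. For ratios between 2 and 3, our results thus place sliding windows strictly between these two models.

**k-Center.** The ratio $6+\varepsilon$ of [3] was recently improved to $4+\varepsilon$ in [6]. That paper also gives a $(2+\varepsilon)$-approximation with space proportional to $\sqrt N$. It further proves a lower bound of $\Omega(\sqrt{kN})$ points for ratio 4 and $k\ge2$ in the oracle model.

Section 2 fixes the model. Section 3 presents the algorithm, Section 4 adapts it to doubling metrics, and Section 5 proves the lower bounds.

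## 2 Preliminaries

Let $(X,\operatorname{dist})$ be a metric space with $n\ge2$ points, scaled so that its positive distances lie in $[1,\alpha]$. An algorithm may depend on the metric. In particular, it may enumerate $X$ and evaluate any distance. As in [9], the metric does not count towards its memory. A word has $O(\log(nN))$ bits. Logarithms are binary, and $0<\varepsilon\le1$.

The stream is a sequence $p_1,p_2,\dots$ of points of $X$, with repetitions allowed. An *item* is a stream point together with its index. The window at time $t$ consists of the items with index in $(t-N,t]$, and older items have *expired*. A $c$-approximation reports two items of the window whose distance is at least $1/c$ times the diameter of the window.

For a threshold $\gamma>0$, a point $x\in X$ and a set $T\subseteq X$, write

$$B(x)=\{z\in X:\operatorname{dist}(x,z)\le\gamma\},\qquad B(T)=\bigcup_{x\in T}B(x).$$

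Thus $B(\emptyset)=\emptyset$. If $\operatorname{dist}(x,y)>2\gamma$, then $B(x)$ and $B(y)$ are disjoint.

## 3 The Metric Diameter Problem

Fix $\gamma$, and let $\nu$ be an upper bound on the number of points in any ball of radius $2\gamma$. The choice $\nu=n$ is always valid. Set

$$h=\lfloor\sqrt{\log\nu}\rfloor+1,\qquad \lambda=2^h,\qquad \tau=h^2\lambda,\qquad K=2^{3h},\qquad \theta_j=\frac{\nu}{\lambda^{j+1}K\tau}\quad(0\le j<h).$$

Note that $\lambda^h=2^{h^2}>\nu$. We first record the usual greedy construction of a net.

▶ **Lemma 1.** *Let $Y$ be contained in a ball of radius $\gamma$. There is a set $\operatorname{net}(Y)\subseteq Y$ of at most $\tau$ points such that every $z\notin B(\operatorname{net}(Y))$ satisfies $|Y\cap B(z)|\le|Y|/\lambda$.*

**Proof.** Call $z$ *heavy* if $|Y\cap B(z)|>|Y|/\lambda$. The heavy points lie in a ball of radius $2\gamma$, so there are at most $\nu$ of them. By double counting, for every nonempty set of heavy points there is a $y\in Y$ such that $B(y)$ covers at least a $1/\lambda$ fraction of that set. Repeatedly choose the first such $y$ for the heavy points not yet covered. After $\tau$ rounds, at most $\nu(1-1/\lambda)^\tau\le\nu e^{-h^2}<1$ heavy points remain. ◀

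### The Guard Structure

Our main tool processes a sequence $x_1,x_2,\dots$ without expirations. It stores some of the items, as well as some auxiliary points of $X$. We assume for now that the sequence is *admissible*, meaning that each new item is within distance $\gamma$ of every item stored when it arrives. Auxiliary points play no role in this condition.

The structure is an ordered rooted tree with all leaves at depth $h$. After step $t$, the leaves from left to right are $1,\dots,t$. For a node $v$, let $\operatorname{first}(v)$ and $\operatorname{last}(v)$ be the leftmost and rightmost leaf of its subtree. The nodes $v_0,\dots,v_h$ on the rightmost path are *open*, and all other nodes are *closed*.

A *successor* of $v$ is a right sibling, not necessarily adjacent, of $v$ or of an ancestor of $v$. The *rank* of $v$ is its number of successors. Ranks never decrease, and the open nodes are exactly those of rank 0.

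The analysis refers to the whole tree, but **only the nodes of rank at most $2h$ are stored**. A stored node $v$ holds:

- the indices $\operatorname{first}(v)$ and $\operatorname{last}(v)$, and the item $x_{\operatorname{first}(v)}$;
- a set $T_v\subseteq X$ of auxiliary points, fixed in the step that creates $v$;
- a set $E_v$ of items, which may grow while $v$ is open.

Let $E_v(s)$ consist of the items of $E_v$ with index at most $s$. For $\operatorname{first}(v)\le s\le\operatorname{last}(v)$, the *region* of $v$ at time $s$ is

$$V_v(s)=\bigcap_{a}\Big(B(T_a)\cap\bigcap_{e\in E_a(s)}B(e)\Big),$$

where $a$ ranges over $v$ and its ancestors. For an open node, $V_v$ denotes the same expression with the current contents of the sets $E_a$. If $v$ has depth $j<h$, let

$$H_v(s)=\{y\in X: |B(y)\cap V_v(s)|\le\theta_j\}.$$

As $s$ increases, $V_v(s)$ shrinks and $H_v(s)$ grows. Finally, the *threats* of a closed node $u$ at time $t$ form the set

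$$Y_u(t)=\bigcap_{a\text{ proper ancestor of }u}H_a(\operatorname{last}(u))\ \cap\bigcap_{w\text{ successor of }u\text{ at time }t}B(x_{\operatorname{first}(w)}).\tag{1}$$

A closed node has a successor, so $Y_u(t)$ lies in a ball of radius $\gamma$ and Lemma 1 applies to it.

The sets $V$, $H$ and $Y$ are never written down. The ancestors and successors of a stored node have no larger rank, so they are stored too. Hence ranks of stored nodes, and membership in their sets, can be computed from the stored data by enumerating $X$ with a constant number of counters. The same holds for the greedy choices in Lemma 1.

**Algorithm 1** Inserting $x_t$ into the guard structure

```
 1: if t = 1 then
 2:     create a path v_0, ..., v_h with all sets T and E empty
 3:     T_{v_0} ← {x_1}
 4: else
 5:     ℓ ← smallest depth such that x_t ∉ B(T_{v_ℓ})
 6:     attach to v_{ℓ-1} a new rightmost path down to depth h, with
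        all sets T and E empty; its nodes become v_ℓ, ..., v_h
 7:     discard all nodes of rank greater than 2h
 8:     T_{v_ℓ} ← union of net(Y_u(t)) over all stored closed
        descendants u of v_{ℓ-1}
 9: for j = 0, ..., h-1 do
10:     if |V_{v_j} \ B(x_t)| > θ_j then add x_t to E_{v_j}
```

▶ **Lemma 2.** *At most $K$ nodes have rank at most $2h$.*

**Proof.** A node of depth $j$ is determined by the numbers of right siblings of the $j$ non-root nodes on its root path. These numbers sum to its rank. The count is therefore at most
$$\sum_{j=0}^h\binom{2h+j}{j}=\binom{3h+1}{h}\le2^{3h}.\qquad◀$$

▶ **Invariant 1.** The following statements hold in step $t$.

a) From line 9 onwards, $|V_{v_j}|\le\nu/\lambda^j$ for $0\le j\le h$.

b) At the end of the step, $|V_{v_j}(t)\setminus B(x_t)|\le\theta_j$ for $0\le j<h$.

▶ **Lemma 3.** *On an admissible sequence, the depth $\ell$ in line 5 exists and is positive, and Invariant 1 holds in every step.*

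**Proof.** For $t=1$, the region of the root is contained in $B(x_1)$ and all other regions are empty. This gives a).

Let $t>1$, and assume a) for step $t-1$. The region of the open leaf then has at most $\nu/\lambda^h<1$ points, so it does not contain $x_t$. By admissibility, $x_t\in B(e)$ for every stored item $e$. Hence $x_t\notin B(T_{v_j})$ for some $j$, and $\ell$ exists. The root always stores the item $x_1$, so $x_t\in B(T_{v_0})$ and $\ell\ge1$.

The regions at depths below $\ell$ can only shrink. The new nodes at depths greater than $\ell$ have $T=\emptyset$, so their regions are empty. It remains to consider the new node $v_\ell$. Let $a=v_{\ell-1}$. Every $y\in T_{v_\ell}$ lies in $Y_u(t)$ for a closed descendant $u$ of $a$. By (1),
$$y\in H_a(\operatorname{last}(u))\subseteq H_a(t-1).$$
Lemmas 1 and 2 give $|T_{v_\ell}|\le K\tau$. Consequently
$$|V_{v_\ell}|\le\sum_{y\in T_{v_\ell}}|B(y)\cap V_a(t-1)|\le K\tau\,\theta_{\ell-1}=\nu/\lambda^\ell .$$
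Line 10 only shrinks regions, which proves a).

For b), consider iteration $j$ of the loop. Either the inequality already holds, or $x_t$ joins $E_{v_j}$, after which $V_{v_j}\subseteq B(x_t)$. Later iterations do not affect $V_{v_j}$. ◀

The next lemma is the reason why nodes of large rank are not needed.

▶ **Lemma 4.** *If $u$ has rank $2h$ at time $t$, then $Y_u(t)=\emptyset$.*

**Proof.** Each step after the first creates exactly one node that has a left sibling, namely the new $v_\ell$. So the successors $w_1,\dots,w_{2h}$ of $u$ were created in distinct steps $t_1<\dots<t_{2h}$, and $w_i$ was the new $v_\ell$ of step $t_i$. Write $Y_i=Y_u(t_i)$. Then
$$|Y_1|\le\nu,\qquad Y_{i+1}=Y_i\cap B(x_{t_{i+1}}),\qquad Y_{2h}=Y_u(t).$$

Once $w_i$ exists, the nodes on the root path of $u$ whose depth is at least that of $w_i$ are closed, and they receive no further children. Thus the depths of $w_1,\dots,w_{2h}$ form a nonincreasing sequence in $\{1,\dots,h\}$. It follows that $w_i$ and $w_{i+1}$ have equal depth for at least $(2h-1)-(h-1)=h$ indices $i$.

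Fix such an index. In step $t_i$, the node $u$ had rank $i\le2h$, so it was a stored closed descendant of the parent of $w_i$. Line 8 therefore ensured that $\operatorname{net}(Y_i)\subseteq T_{w_i}$. The node $w_{i+1}$ is the next sibling of $w_i$, so line 5 of step $t_{i+1}$ found that $x_{t_{i+1}}\notin B(T_{w_i})$. By Lemma 1, $|Y_{i+1}|\le|Y_i|/\lambda$.

Altogether, $|Y_{2h}|\le\nu/\lambda^h<1$. ◀

▶ **Lemma 5.** *On an admissible sequence of at most $N$ items, the structure uses $O(h^22^{8h})$ words. After step $t$, for every $s\le t$ and every $y\in X$ with $\operatorname{dist}(x_s,y)>2\gamma$, it stores an item $x_r$ with $r\ge s$ and $\operatorname{dist}(x_r,y)>\gamma$.*

**Proof.** Let $v$ have depth $j<h$. Each addition to $E_v$ removes more than $\theta_j$ points from $V_v$. By Invariant 1a),
$$|E_v|\le\frac{\nu}{\lambda^j\theta_j}=\lambda K\tau .$$
Leaves have $E_v=\emptyset$, and every node has $|T_v|\le K\tau$. By Lemma 2, the total size is $O(\lambda K^2\tau)=O(h^22^{8h})$.

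Now fix $s$ and $y$. If leaf $s$ is stored, take $r=s$. Otherwise, let $v$ be the highest discarded node on the root path of leaf $s$. It is not the root, and its parent has some rank $\rho\le2h$. From right to left, the children of this parent have ranks $\rho,\rho+1,\dots$. Since $v$ has rank greater than $2h$, it has a right sibling $u$ of rank exactly $2h$. This node is closed, and $\operatorname{last}(u)>s$.

Let $a$ be a proper ancestor of $u$, of depth $j$. Then $a$ is also an ancestor of leaf $s$, so it was open at the end of step $s$. Because $B(y)$ and $B(x_s)$ are disjoint, Invariant 1b) gives
$$|B(y)\cap V_a(s)|\le|V_a(s)\setminus B(x_s)|\le\theta_j.$$
Hence $y\in H_a(s)\subseteq H_a(\operatorname{last}(u))$.

So $y$ belongs to the first intersection in (1), while $Y_u(t)$ is empty by Lemma 4. Some successor $w$ of $u$ must therefore satisfy $y\notin B(x_{\operatorname{first}(w)})$. The node $w$ is stored and $\operatorname{first}(w)>\operatorname{last}(u)>s$, so we can take $r=\operatorname{first}(w)$. ◀

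### From Guards to Sliding Windows

If an arrival violates admissibility, we have found two items at distance more than $\gamma$, and we can afford to start over. We thus cut the stream into *epochs* and keep the guard structures of the last two. We also keep a *certificate*, which is a pair of unexpired items at distance more than $\gamma$. Initially both structures are empty and there is no certificate.

**Algorithm 2** Processing $p_t$ for the $(\gamma,2\gamma)$-gap diameter problem

```
1: if the older item of the certificate has expired then drop the certificate
2: for all unexpired items p_r stored in Current or Previous do
3:     if dist(p_r, p_t) > γ and (there is no certificate
           or its older item has index less than r) then
4:         certificate ← (p_r, p_t)
5: if Current has received N items,
       or stores an item at distance more than γ from p_t then
6:     Previous ← Current; Current ← empty structure
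7: insert p_t into Current using Algorithm 1
```

By line 5, every epoch is admissible and has at most $N$ items. All stored indices are within $2N$ of the current time, so $O(\log N)$ bits suffice for each.

▶ **Lemma 6.** *If the window at time $t$ has diameter more than $2\gamma$, then Algorithm 2 holds a certificate after step $t$.*

**Proof.** Let $t-N<s<s'\le t$ with $\operatorname{dist}(p_s,p_{s'})>2\gamma$. It suffices to show that, in some step up to $s'$, line 3 examines a pair at distance more than $\gamma$ whose older item has index at least $s$. From then until step $t$ there is a certificate whose older item has index at least $s$, because such an item has not expired and line 4 only increases this index.

Consider the beginning of step $s'$. If $p_s$ belongs to the current or the previous epoch, apply Lemma 5 to that epoch with $y=p_{s'}$. It provides the required pair in step $s'$.

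Otherwise, the previous epoch lies strictly between $s$ and $s'$, and so it has fewer than $N$ items. It therefore ended because one of its stored items was at distance more than $\gamma$ from the next arrival. Line 3 examined that pair. ◀

▶ **Theorem 7.** *For every known metric with $n$ points and aspect ratio $\alpha$, and every window size $N$, there is a deterministic $(2+\varepsilon)$-approximation for the diameter in sliding windows that uses*
$$O\big(2^{8\sqrt{\log n}}\,\log n\cdot\varepsilon^{-1}\log(2\alpha)\big)$$
*words. An update takes $n^{O(1)}\varepsilon^{-1}\log(2\alpha)$ word operations and distance evaluations.*

**Proof.** Run Algorithm 2 with $\nu=n$ for all thresholds $\gamma_i=(1+\varepsilon/2)^i/4$ with $i\ge0$ and $\gamma_i\le\alpha$. There are $O(\varepsilon^{-1}\log(2\alpha))$ of them. Report the certificate of largest distance. If there is none, report the newest item twice.

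Let $\Delta$ be the diameter of the window. If $\Delta=0$, the answer is exact. Otherwise $\Delta\ge1$, and there is a largest $i$ with $2\gamma_i<\Delta$. By Lemma 6, we hold a certificate of distance more than $\gamma_i\ge\Delta/(2+\varepsilon)$.

The space bound follows from Lemma 5 and $h\le\sqrt{\log n}+1$. For each threshold, an update consists of a constant number of nested loops over $X$ and over the stored data, which gives the time bound. ◀

▶ **Remark.** If the metric has $\Lambda$ distinct positive distances, we obtain ratio exactly 2 with $2^{O(\sqrt{\log n})}\Lambda$ words. For each distance $\Delta$, use a threshold $\gamma<\Delta/2$ such that no distance lies strictly between $\gamma$ and $\Delta/2$.

## 4 Doubling Metrics

A metric has doubling dimension at most $D$ if every ball can be covered by $2^D$ balls of half its radius. Lemma 5 depends only on the local size $\nu$, so rounding the input removes the dependence on $n$ from the number of words. The rounding maps below depend only on the metric and on $\varepsilon$. Like the metric itself, they are not charged to the memory.

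▶ **Theorem 8.** *For every known finite metric with doubling dimension at most $D$ and aspect ratio $\alpha$, where $D\ge1$, there is a deterministic $(2+\varepsilon)$-approximation for the diameter in sliding windows that uses $2^{O(\sqrt{D\log(2/\varepsilon)})}\varepsilon^{-1}\log(2\alpha)$ words.*

**Proof.** Let $\delta=\varepsilon/20$, and use the thresholds $\gamma_i=(1+\delta)^i/4\le\alpha$. For each threshold $\gamma$, fix a maximal set $X_\gamma\subseteq X$ with pairwise distances greater than $\delta\gamma$. Fix also a map from $X$ to $X_\gamma$ that moves every point by at most $\delta\gamma$.

A ball of radius $2\gamma$ is covered by at most $(8/\delta)^D$ balls of radius $\delta\gamma/2$, and each of these contains at most one point of $X_\gamma$. We may therefore run Algorithm 2 on the rounded stream, in the metric $X_\gamma$, with $\nu=(8/\delta)^D$. With each stored item we also keep its original point. Lemma 5 gives the space bound.

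Suppose that the window has diameter $\Delta>0$. Let $\gamma$ be the largest threshold with $2(1+\delta)\gamma<\Delta$. The rounded window has diameter more than $2\gamma$, so there is a certificate. Its original points have distance more than
$$(1-2\delta)\gamma\ \ge\ \frac{1-2\delta}{2(1+\delta)^2}\,\Delta\ \ge\ \frac{\Delta}{2+\varepsilon}.$$
We report the certificate whose original points are farthest apart. ◀

## 5 Lower Bounds

In this section, an algorithm uses $S$ bits if it has at most $2^S$ memory states between arrivals. Its transitions and outputs may depend arbitrarily on the metric, the current time and a free random string. On each fixed stream, it must be correct at the end with probability at least $2/3$. It only has to report a number between $\Delta/c$ and $\Delta$, where $\Delta$ is the diameter of the window.

Recall first why ratios below 2 are impossible in small space. Take points $a_1,\dots,a_m,b_1,\dots,b_m$ with $\operatorname{dist}(a_i,b_i)=2$ and all other distances 1. A subset of the points $a_j$ followed by $b_i$ has diameter 2 exactly if it contains $a_i$. For $N>m$ this is the indexing problem, whose randomized one-way communication complexity is $\Omega(m)$ [10].

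For ratios below 3, we use the standard information inequality behind indexing twice.

▶ **Lemma 9.** *Let $Z_1,\dots,Z_m,Z'$ be independent and identically distributed on a finite set, and let $Q=f(Z_1,\dots,Z_m)$ take at most $2^S$ values. For all $\{0,1\}$-valued functions $g_1,\dots,g_m$,*
$$\frac1m\sum_{j=1}^m\big|\mathbb E\,g_j(Q,Z_j)-\mathbb E\,g_j(Q,Z')\big|\le\sqrt{S/m}.$$

**Proof.** By Pinsker's inequality, the $j$th term is at most $\sqrt{I(Q;Z_j)}$, where $I$ denotes mutual information in bits. Independence gives $\sum_jI(Q;Z_j)\le I(Q;Z_1,\dots,Z_m)\le S$. The claim follows from the concavity of the square root. ◀

**The metric.** Fix an integer $L\ge1$, and let $m=2^L$ and $q=12Lm^2$. We identify a number $i\in\{0,\dots,m-1\}$ with its binary expansion $i_1\dots i_L$, most significant bit first.

A *data point* is a triple $(i,u,b)$ with $0\le i<m$, $u\in[q]^L$ and $b\in\{0,1\}$. Two data points $(i,u,b)$ and $(i',u',b')$ *conflict* if

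- $i=i'$ and $b\ne b'$, or
- $i\ne i'$ and $u_\ell=u'_\ell$, where $\ell$ is the first position in which $i$ and $i'$ differ.

Form a graph in which distinct data points are adjacent unless they conflict. For each data point $x$, add a *query point* $x^*$ that is adjacent exactly to the data points that conflict with $x$. Let $X_L$ be the shortest path metric of this graph, truncated at 3. It has $4mq^L=2^{2L^2+O(L\log(2L))}$ points.

No data point conflicts with itself, so $x$ and $x^*$ are not adjacent. They also have no common neighbor. Hence
$$\operatorname{dist}(x,x^*)=3.\tag{2}$$

**The streams.** All random choices below are uniform and independent. For each binary string $\sigma$ of length less than $L$, choose a *label* $w_\sigma\in[q]$. Let $w(i)\in[q]^L$ be the vector whose $\ell$th coordinate is $w_{i_1\dots i_{\ell-1}}$. Choose bits $b_0,\dots,b_{m-1}$.

The stream starts with buckets $0,\dots,m-1$, in this order. Bucket $i$ consists of $m$ points of the form $(i,u,b_i)$. In each of them, $u_\ell=w(i)_\ell$ if $i_\ell=1$. If $i_\ell=0$, then $u_\ell$ is a fresh random element of $[q]$, which we call a *free coordinate*.

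Let $N>m^2$, and choose a random bucket $A$. After the last bucket, we append $N-(m-A)m\ge1$ copies of one query point. The final window then consists of the buckets $A,\dots,m-1$ and these copies. We define three distributions.

- In $\mu_0$, the query point is $(A,w(A),1-b_A)^*$.
- In $\mu_1$, the query point is $(A,w(A),b_A)^*$.
- The distribution $\mu_2$ is obtained from $\mu_1$ by replacing the point in a random position $J\in[m]$ of bucket $A$ by $(A,w(A),b_A)$.

▶ **Lemma 10.** *Under $\mu_2$, the final window has diameter 3. Under $\mu_0$, it has diameter 1 with probability at least $11/12$.*

**Proof.** The first claim follows from (2).

Under $\mu_0$, there are at most $Lm^2$ free coordinates. So with probability at least $1-Lm^2/q=11/12$, every free coordinate $u_\ell$ in every bucket $i$ differs from $w(i)_\ell$. Assume that this happens.

Points in the same bucket have the same bit and do not conflict. Let $i<i'$ first differ in position $\ell$. Then $i_\ell=0$, $i'_\ell=1$ and $w(i)_\ell=w(i')_\ell$. The $\ell$th coordinate of every point in bucket $i'$ equals this label. The $\ell$th coordinate of every point in bucket $i$ is free and so differs from it. Hence no two data points of the stream conflict.

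The point $x=(A,w(A),1-b_A)$ conflicts with all points of bucket $A$ because of its bit. It also conflicts with all points of a bucket $i'>A$: in the first position $\ell$ where $A$ and $i'$ differ, both have the coordinate $w(A)_\ell$. Thus $x^*$ is adjacent to every data point in the window. ◀

▶ **Theorem 11.** *Let $L\ge1$, $N>4^L$ and $c<3$. Every randomized sliding window algorithm that $c$-approximates the diameter in $X_L$ uses at least $2^L/144$ bits. In particular, there are metrics with distances in $\{1,2,3\}$ for which:*

1. *given $N\ge5$, the metric has $2^{O(\log^2N)}$ points and $\Omega(\sqrt N)$ bits are necessary;*
2. *given a sufficiently large $n$, the metric has $n$ points and $2^{(1/\sqrt2-o(1))\sqrt{\log n}}$ bits are necessary for every $N\ge n$.*

**Proof.** Say that the algorithm *accepts* if its final output exceeds 1. Let $P_r$ be its acceptance probability under $\mu_r$. Since $c<3$, Lemma 10 gives $P_2\ge2/3$ and $P_0\le1/3+1/12$. Hence
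$$P_2-P_0\ge1/4.\tag{3}$$
Let the algorithm use $S$ bits, and put $\eta=\sqrt{S/m}$. We prove the next two bounds for each fixed random string of the algorithm. They then hold on average as well.

*First, $|P_1-P_0|\le2\eta$.* Fix all labels and all free coordinates. The state $Q$ after the last bucket is a function of $b_0,\dots,b_{m-1}$ and does not depend on $A$. Let $g_i(Q,\beta)$ indicate acceptance when the algorithm continues from $Q$ with $N-(m-i)m$ copies of $(i,w(i),\beta)^*$.

The acceptance probabilities under $\mu_1$ and $\mu_0$ are the averages over $i$ of $\mathbb E\,g_i(Q,b_i)$ and $\mathbb E\,g_i(Q,1-b_i)$. By Lemma 9, each is within $\eta$ of the average of $\mathbb E\,g_i(Q,\beta)$ for an independent uniform bit $\beta$.

*Second, $|P_2-P_1|\le\eta$.* Fix $A=i$, and let $W=(w(i)_\ell)_{\ell:\,i_\ell=0}$. Let $Z_1,\dots,Z_m$ be the vectors of free coordinates of the points of bucket $i$, before any replacement. The vectors $Z_1,\dots,Z_m,W$ are independent and identically distributed. Fix all other random choices except $J$.

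Each label in $W$ has the form $w_\sigma$, where $\sigma0$ is a prefix of $i$. Under $\mu_1$, the only buckets that use this label are those with prefix $\sigma1$, and they all come after bucket $i$. So the state after bucket $i$ is $f(Z_1,\dots,Z_m)$, for a function $f$ that does not depend on $W$. The rest of the stream, including the query point, is a function of $W$ alone.

Consequently, there is a function $g$ such that acceptance under $\mu_1$ is indicated by
$$g\big(f(Z_1,\dots,Z_m),\,W\big),$$
and acceptance under $\mu_2$ is indicated by
$$g\big(f(Z_1,\dots,Z_{J-1},W,Z_{J+1},\dots,Z_m),\,W\big).$$
Exchanging $W$ and $Z_J$ shows that the latter has the same distribution as $g(f(Z_1,\dots,Z_m),Z_J)$. Lemma 9 now gives the bound.

Together with (3), the two bounds give $3\eta\ge1/4$, that is, $S\ge m/144$.

For statement 1, take the largest $L$ with $4^L<N$, so that $2^L\ge\sqrt N/2$. For statement 2, take the largest $L$ with $|X_L|\le n$, so that $L=(1/\sqrt2-o(1))\sqrt{\log n}$. Pad $X_L$ to $n$ points by adding points at distance 3 from all others, and note that $N\ge|X_L|>4^L$. ◀

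The doubling dimension of $X_L$ is at most $\log|X_L|=O(L^2)$. So for fixed $\varepsilon<1$, the dependence on $D$ in Theorem 8 is also optimal up to the constant in the exponent.

▶ **Remark.** Statement 1 is tight up to the word size $O(\log^2N)$, by a block decomposition like the one used for $k$-center in [6]. Cut the stream into blocks of $\lceil\sqrt N\rceil$ items. Store the current block and the last item of every block that meets the window. Compare each arrival with the stored items, and maintain certificates as in Algorithm 2.

Suppose that $p_s$ and $p_{s'}$ are in the window, with $s<s'$ and $\operatorname{dist}(p_s,p_{s'})>2\gamma$. Either they were compared directly, or both were compared with the last item of the block of $p_s$. In both cases we obtain a certificate for $\gamma$. For constant $\varepsilon$ and $\alpha$, this is a $(2+\varepsilon)$-approximation with $O(\sqrt N)$ words.
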